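\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Not}[Def]{Notation}
\newtheorem{Ass}{Assumption}
\theoremstyle{plain}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Cor}[Def]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{Ex}[Def]{Example}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\RN}{\mathbb{R}^{\mathbb{N}}}
\newcommand{\bb}{{\boldsymbol{\beta}}}

\begin{document}

\title{\textbf{The Bakushinski{\u\i} veto for fixed noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textbf{Abstract.} The Bakushinski{\u\i} veto and Becker's statistical version of it allow the noise to change while its level tends to zero. For compact operators with nonclosed range we show that no Borel measurable, purely data driven method converges for all signals and all noises even if the noise is kept fixed. Every such method fails for a Baire generic noise direction, and for Gaussian noise with a generic covariance that is diagonal in the singular basis. This is sharp. A class of directions, or of square summable standard deviations, that is stable under enlarging coefficients and adding exact data admits a convergent Borel method exactly if it is meagre. Equivalently, its Picard sums diverge at a common rate. Measurability is essential: under the continuum hypothesis one universally measurable method converges almost surely for every fixed centered noise with bounded covariance.
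\end{quote}

\section{Introduction}

Let $T$ be a compact operator with nonclosed range, and suppose that a signal $x$ is to be recovered from a single observation $Tx+\delta\cdot\mathrm{noise}$ of unknown level $\delta$. By the Bakushinski{\u\i} veto \cite{Bak}, no method that sees only the data converges in the worst case over deterministic noise. Becker \cite{Becker} examined random noise. In her definition of convergence, the distribution may be picked anew from a class $\mathcal W$ at every noise level. She showed that the veto persists for the class of all centered Hilbert-space processes, and she gave a convergent method for Gaussian white noise under smoothness assumptions. She then asked which other classes fall on which side.

The usual proof of the veto, and with it Becker's negative result, needs an opponent who changes the noise as its level decreases. Consistency in the ordinary statistical sense keeps the unknown distribution fixed. Becker mentions the analogous requirement for deterministic noise and sets it aside \cite[section 2.2]{Becker}. Yet it suggests a far-reaching improvement of her positive result: is there one method that converges for \emph{each fixed} noise, without any uniformity?

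Several results point in this direction. Bauer and Rei{\ss} \cite{BR} justified the quasi-optimality criterion on average. Kindermann and Neubauer \cite{KN} proved its convergence under a restriction on the noise. A restriction of Muckenhoupt type is verified almost surely in \cite{KPP} for mildly ill-posed problems and suitable noise with polynomially decaying variances. Closest to our question, Jahn \cite{Jahn} found a method that converges for every compact operator under white noise whose normalized coefficients share one unknown distribution. With repeated measurements, which we do not have, arbitrary centered noise of finite variance can be treated \cite{HJP}. These are sufficient conditions. We know of no earlier obstruction for fixed noise that covers all Borel methods.

We prove such an obstruction and show that it is sharp. In section \ref{sec:classic} we show that every Borel method fails, on a dense open set of signals, for a generic fixed noise direction. On a known ball of radius $\rho$ the best asymptotic error is exactly $\rho/2$. Section \ref{sec:stat} treats noise whose coefficients in the singular basis are independent and have a known density up to unknown scales, Gaussian noise for instance. For generic fixed scales and a suitable signal, the error of a given Borel method exceeds any prescribed bound with probability close to one, along a sequence of noise levels. Section \ref{sec:scope} answers the fixed noise version of Becker's question for the monotone classes of square summable noise described in definition \ref{def:monotone}. It also shows that, under the continuum hypothesis, the obstruction disappears for universally measurable methods.

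\section{Classic inverse problems with fixed noise}\label{sec:classic}

\subsection{Setting and notion of convergence}

\begin{Ass}\label{ass:T}
Throughout, $\HH_1$ and $\HH_2$ are infinite-dimensional separable real Hilbert spaces, and $T:\HH_1\to\HH_2$ is linear, compact and injective with dense range $\Ran(T)$.
\end{Ass}

Every compact operator with nonclosed range takes this form after passing to $\ker(T)^\perp$ and $\overline{\Ran(T)}$.

\begin{Not}[Singular system]
Let $Tv_j=s_ju_j$ with orthonormal bases $(v_j)$, $(u_j)$ and $s_1\ge s_2\ge\dots\to0$. Through $y_j:=\langle y,u_j\rangle$ we identify $\HH_2$ with $\ell^2\subset\RN$. We write $P_ny:=\sum_{j\le n}y_ju_j$. The set $\Ran(T)=\{y:\sum_j y_j^2/s_j^2<\infty\}$ is Borel, and $T^{-1}$ is a Borel map on it.
\end{Not}

\begin{Def}[Convergence for fixed noise]
A (purely data driven) \emph{method} is any map $\A:\HH_2\to\HH_1$. It \emph{converges for the fixed noise} $\xi\in\HH_2$ if
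\[
\lim_{\delta\downarrow0}\A(Tx+\delta\xi)=x\qquad\text{for all }x\in\HH_1 .
\]
\end{Def}

\begin{Rem}
A method need not come from a parameter choice, and it may equal $T^{-1}$ on $\Ran(T)$. It then converges for every fixed $\xi\in\Ran(T)$. So the noise used in the classic proof of the veto is harmless once it is fixed.
\end{Rem}

\begin{Not}[Baire category]
A set is \emph{meagre} if it is a countable union of nowhere dense sets. A set $S$ is \emph{comeagre in} an open set $U$ if $U\setminus S$ is meagre. A property is \emph{generic} if it holds outside a meagre set. We use two facts about complete metric spaces \cite[section 8]{Kechris}: no nonempty open set is meagre, and every nonmeagre Borel set is comeagre in some open ball.
\end{Not}

\subsection{The veto along a fixed direction}

\begin{Thm}\label{thm:classic}
Let $(\delta_k)$ be any positive null sequence. For a method $\A$ put
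\[
e(x,\xi):=\limsup_{k\to\infty}\|\A(Tx+\delta_k\xi)-x\| .
\]
Let $B\subset\HH_1$ be an open ball of radius $\rho$.
\begin{enumerate}
\item If $\A$ is Borel and $0<\epsilon<\rho/2$, then $B$ contains a nonempty open set of signals $x$ for which $\{\xi:e(x,\xi)<\epsilon\}$ is meagre. In particular, $\{\xi:e(x,\xi)=0\}$ is meagre for every $x$ in a dense open subset of $\HH_1$.
\item There is a Borel method with $e(x,\xi)\le\rho/2$ for all $x\in B$ and $\xi\in\HH_2$.
\end{enumerate}
\end{Thm}

\begin{proof}
Let $x_0$ be the center of $B$.

(1) Let $G$ be the set of all $x$ for which $\{\xi:e(x,\xi)<\epsilon\}$ is not meagre, and put $S_x:=\{y:\|\A(y)-x\|<\epsilon\}$. If $x\in G$, one of the Borel sets
\[
\{\xi: Tx+\delta_k\xi\in S_x\text{ for all }k\ge K\},\qquad K\in\mathbb N,
\]
is not meagre. It is therefore comeagre in an open ball $V_x$, and so
\begin{equation}\label{eq:cone}
S_x\text{ is comeagre in }Tx+\delta_kV_x\text{ for all large }k .
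\end{equation}

Suppose that $G\cap B$ is dense in $B$. Fix $r\in(2\epsilon,\rho)$ and $x\in G$ with $\|x-x_0\|<\rho-r$. Since the range is dense, there is $w$ with $Tw\in V_x$. Take $k$ so large that \eqref{eq:cone} applies and
\[
\delta_k\|w\|<\min\{r-2\epsilon,\ \rho-r-\|x-x_0\|\}.
\]
Put $U:=Tx+\delta_kV_x$. As $Tv_j\to0$, the open set
\[
\{x'\in B:\ Tx'\in U,\ \|x'-x\|>2\epsilon\}
\]
contains $x+\delta_kw+rv_j$ for large $j$. Hence it contains some $x'\in G$. For large $l$ the ball $Tx'+\delta_lV_{x'}$ lies in $U$, and both $S_x$ and $S_{x'}$ are comeagre in it. But these sets are disjoint because $\|x-x'\|>2\epsilon$. This contradiction proves the first assertion. The second follows by letting $B$ run through all balls.

(2) We halve Ivanov's quasi-solution \cite{IVT}. After a translation, $x_0=0$. Let $\pi$ be the metric projection onto the compact convex set $T(\overline B)$, and put $\A(y):=\frac12T^{-1}\pi(y)$. For $x\in B$ the elements $z_k:=T^{-1}\pi(Tx+\delta_k\xi)$ satisfy $\|z_k\|\le\rho$ and $Tz_k\to Tx$. Thus $z_k\to x$ weakly, and
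\[
\|\tfrac12z_k-x\|^2=\tfrac14\|z_k\|^2-\langle z_k,x\rangle+\|x\|^2\le\tfrac14\rho^2+o(1).\qedhere
\]
\end{proof}

\begin{Rem}
Every nonempty open set contains finite linear combinations of the $v_j$. Smoothness of the signal therefore does not help, as long as no bound on the size of the source element is known.
\end{Rem}

\subsection{A noise condition that lifts the veto}

\begin{Not}[Damped Picard sums]
For $y\in\HH_2$ and $\beta>0$ let
\[
\|y\|_\beta^2:=\sum_{j\ge1}\frac{y_j^2}{\beta+s_j^2}.
\]
This defines an equivalent norm on $\HH_2$ with $\|Tx\|_\beta\le\|x\|$. It increases as $\beta\downarrow0$, and it tends to infinity exactly if $y\notin\Ran(T)$. For a sequence $\bb=(\beta_k)$ of positive numbers we define the Borel set
\[
N_\bb:=\{\xi\in\HH_2:\ k^{-2}\|\xi\|_{\beta_k}\to\infty\}.
\]
For all $x\in\HH_1$ and $\delta>0$ the triangle inequality gives
\begin{equation}\label{eq:inv}
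Tx+\delta\xi\in N_\bb\iff\xi\in N_\bb .
\end{equation}
\end{Not}

By a \emph{linear regularization} we mean operators $R_\alpha:\HH_2\to\HH_1$ with $\|R_\alpha\|\le\gamma_*/\sqrt\alpha$ for some constant $\gamma_*$, and with $R_\alpha Tx\to x$ for all $x$ as $\alpha\to0$. This covers the schemes in \cite[section 2.1]{Becker}, among them Tikhonov regularization and spectral cut-off. The following rule uses a functional akin to that of Hanke and Raus \cite{HR}, but compares it with thresholds instead of minimizing it.

\begin{Def}[Parameter choice]
Let $\kappa(y)$ be the largest element of $\{k\ge1:\|y\|_{\beta_k}\le k\}$, and let $\kappa(y):=1$ if there is no largest element. We put $\alpha_\bb(y):=1/\kappa(y)$ and, given a linear regularization, define the Borel method $\A_\bb(y):=R_{\alpha_\bb(y)}y$.
\end{Def}

\begin{Prop}\label{prop:rule}
The method $\A_\bb$ converges for every fixed noise $\xi\in N_\bb$.
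\end{Prop}

\begin{proof}
Let $y_\delta:=Tx+\delta\xi$. By \eqref{eq:inv} the set $\{k:\|y_\delta\|_{\beta_k}\le k\}$ is finite. It contains any given $k>\|x\|$ as soon as $\delta\|\xi\|_{\beta_k}\le k-\|x\|$. Hence $\kappa:=\kappa(y_\delta)\to\infty$ as $\delta\to0$. For small $\delta$ we obtain
\[
\delta\kappa^2\le\delta\|\xi\|_{\beta_\kappa}\le\|y_\delta\|_{\beta_\kappa}+\|x\|\le2\kappa .
\]
So $\delta\le2/\kappa$, and
$\|\A_\bb(y_\delta)-x\|\le\|R_{1/\kappa}Tx-x\|+2\gamma_*\|\xi\|\kappa^{-1/2}\to0$.
\end{proof}

\begin{Rem}[Fixed and changing noise]
If normalized noise may change with $\delta$ inside a nonempty $N_\bb$, then no method converges. Indeed, $N_\bb$ is a cone, so convergence at $x=0$ would give $r>0$ with $\|\A(y)\|\le1$ for all $y\in N_\bb$ with $\|y\|<r$. By \eqref{eq:inv} this excludes convergence at $x=2v_j$ when $2s_j<r$. The two notions of convergence thus lead to different admissible classes.
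\end{Rem}

\section{Statistical inverse problems with a fixed distribution}\label{sec:stat}

\subsection{Statistical setting}

As in \cite{Becker}, the noise is a centered Hilbert-space process, that is, a bounded linear map $\Xi$ from $\HH_2$ to the centered variables in $L^2(\Omega,\PP)$. We observe the sequence $Tx+\delta\Xi\in\RN$, where $\Xi$ is identified with $(\Xi u_j)_{j\ge1}$. A method is now a map $\A:\RN\to\HH_1$. Methods on $\HH_2$ are extended by zero, which preserves measurability.

\begin{Def}[Convergence for a fixed distribution]
A method \emph{converges in probability} (or \emph{almost surely}) \emph{for} $\Xi$ if, for every $x\in\HH_1$, we have $\A(Tx+\delta\Xi)\to x$ in that sense as $\delta\downarrow0$.
\end{Def}

\begin{Ass}\label{ass:Z}
From now on, $Z_1,Z_2,\dots$ are independent and identically distributed, with mean zero, variance one and a Lebesgue density. Their distribution is fixed and may be used by the method.
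\end{Ass}

\begin{Not}[Coloured noise]
A \emph{profile} is a bounded real sequence $\sigma$. It defines the process
\[
\Xi_\sigma:=(\sigma_jZ_j)_{j\ge1}
\]
with covariance $\operatorname{diag}(\sigma_j^2)$. By $\Sigma$ we denote either of two complete metric spaces of profiles: the space $\ell^2$, or the cone $c_0^\downarrow$ of nonincreasing null sequences with the supremum metric. For $\sigma\in\ell^2$ we have $\Xi_\sigma\in\HH_2$ almost surely.
\end{Not}

\begin{Rem}[Smoothing the data]\label{rem:W}
Let $Wy:=(y_j/j)_{j\ge1}$. The operator $WT$ satisfies assumption \ref{ass:T} with singular values $s_j/j$. Every centered Hilbert-space process satisfies $\mathbb E\|W\Xi\|^2<\infty$. So $W$ turns our observations into data $WTx+\delta W\Xi$ whose noise lies in $\HH_2$ almost surely.
\end{Rem}

\subsection{The veto for noise of unknown colour}

Theorem \ref{thm:classic} does not settle the case of random noise, since a comeagre set may have probability zero. We apply the category argument to the profile instead.

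\begin{Thm}\label{thm:stat}
Let $\A:\RN\to\HH_1$ be Borel, $(\delta_k)$ a positive null sequence and $\Sigma\in\{\ell^2,c_0^\downarrow\}$. Under assumption \ref{ass:Z}, all $\sigma\in\Sigma$ outside a meagre set have the following property. For all $M,\eta>0$ there is a finite linear combination $x$ of the $v_j$ with
\begin{equation}\label{eq:fail}
\limsup_{k\to\infty}\ \PP\big(\|\A(Tx+\delta_k\Xi_\sigma)-x\|>M\big)\ge1-\eta .
\end{equation}
\end{Thm}

Neither $x$ nor $\sigma$ depends on $k$. The signal must depend on $M$, as the method $\A=0$ shows. The idea of the proof is to find one random observation that can be split into signal and small noise in many incompatible ways. We need two lemmas.

\begin{Not}
Let $D$ be the countable set of all $d\in\Sigma$ with rational entries whose support is of the form $\{1,\dots,n(d)\}$ with $n(d)\ge1$. It is dense in $\Sigma$.
\end{Not}

\begin{Lem}\label{lem:geom}\hfill
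\begin{enumerate}
\item For every $L>0$, each nonempty open $U\subset\Sigma$ contains some $d\in D$ with $n(d)>L$ and $|d_{n(d)}|>Ls_{n(d)}$.
\item For every $d\in D$ there is a dense open set $\Sigma_d\subset\Sigma$ which, for each $\delta>0$, is mapped by $\sigma\mapsto d+\delta\sigma$ homeomorphically onto an open subset of $\Sigma$.
\end{enumerate}
\end{Lem}

\begin{proof}
(1) Choose $d^0\in D\cap U$ and a rational $t>0$ such that $U$ contains the closed ball of radius $2t$ about $d^0$. For $n>n(d^0)$ put
\[
d:=d^0+tu_n+t\sum_{n(d^0)<j<n}2^{-j}u_j\quad\text{in }\ell^2,\qquad d:=d^0+t\sum_{j\le n}u_j\quad\text{in }c_0^\downarrow .
\]
Then $d\in D\cap U$, $n(d)=n$ and $d_n=t$. It remains to take $n$ large.

(2) For $\ell^2$ take $\Sigma_d:=\ell^2$. For $c_0^\downarrow$ let $n:=n(d)$ and $\Sigma_d:=\{\sigma:\sigma_1>\dots>\sigma_{n+1}\}$. The image is the open set $\{b\in c_0^\downarrow: b_j-b_{j+1}>d_j-d_{j+1}\text{ for }j\le n\}$.
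\end{proof}

\begin{Not}
Let $(Z_j')$ be an independent copy of $(Z_j)$. For $d\in D$ we define the random signal $X_d:=\sum_{j\le n(d)}s_j^{-1}d_jZ_j'v_j$. Given $M$, put
\begin{align*}
p_\delta(d,\sigma)&:=\PP\big(\|\A(TX_d+\delta\Xi_\sigma)-X_d\|\le M\big),\\
q_n(b)&:=\PP\big(\|\A(\Xi_b)-T^{-1}P_n\Xi_b\|\le M+1\big).
\end{align*}
By Fubini's theorem these are Borel functions of $\sigma\in\Sigma$ and $b\in\Sigma$.
\end{Not}

\begin{Lem}[Exchange of signal and noise]\label{lem:exchange}
For every $d\in D$ we have
\[
q_{n(d)}(d+\delta\sigma)\ge p_\delta(d,\sigma)-o(1)\qquad\text{as }\delta\to0,
\]
uniformly for $\sigma$ in bounded subsets of $\Sigma$.
\end{Lem}

\begin{proof}
Let $n:=n(d)$, $Y:=TX_d+\delta\Xi_\sigma$ and $Y':=\Xi_{d+\delta\sigma}$. Each of these sequences has independent coordinates, and they agree for $j>n$. For $j\le n$ we have
\[
Y_j=d_jZ_j'+\delta\sigma_jZ_j,\qquad Y_j'=(d_j+\delta\sigma_j)Z_j,\qquad d_j\ne0 .
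\]
Translations and dilations act continuously on $L^1(\mathbb R)$. Therefore both distributions tend to that of $d_jZ_j$ in total variation as $\delta\sigma_j\to0$; for $Y_j$ we condition on $Z_j$ and use dominated convergence. So the total variation distance between the laws of $Y$ and $Y'$ tends to zero, uniformly for bounded $\sigma$. Furthermore,
\[
\PP\big(\|T^{-1}P_nY-X_d\|>1\big)\le\delta^2\sum_{j\le n}\sigma_j^2/s_j^2=o(1)
\]
with the same uniformity. For the Borel set $C:=\{y:\|\A(y)-T^{-1}P_ny\|\le M+1\}$ it follows that
\[
q_n(d+\delta\sigma)=\PP(Y'\in C)\ge\PP(Y\in C)-o(1)\ge p_\delta(d,\sigma)-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:stat}]
Fix integers $M\ge1$ and $m\ge4$. We show that
\[
G_{M,m}:=\Big\{\sigma\in\Sigma:\ \liminf_{k\to\infty}p_{\delta_k}(d,\sigma)>3/m\text{ for all }d\in D\Big\}
\]
is meagre. Suppose that it is not.

\emph{Step 1. Every open neighbourhood $U$ of a point $d\in D$ contains a nonempty open set in which $\{b:q_{n(d)}(b)>2/m\}$ is comeagre.}
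The Borel sets
\[
\{\sigma:p_{\delta_k}(d,\sigma)>3/m\text{ for all }k\ge K\},\qquad K\in\mathbb N,
\]
cover $G_{M,m}$. So one of them is comeagre in a nonempty bounded open set $V$, which we may shrink to lie in $\Sigma_d$. By lemma \ref{lem:geom}\,(2), $V$ is mapped homeomorphically onto the open set $d+\delta_kV$. For large $k$ this set lies in $U$, and the error term in lemma \ref{lem:exchange} is at most $1/m$ on $V$. This proves the step.

\emph{Step 2. Construction of one profile with $m$ splittings.}
As $Z_1$ has no atom at zero, there is $L>0$ with $\PP(L|Z_1|\le2M+2)\le m^{-2}$. Start with $U_0:=\Sigma$ and $n_0:=0$. Given $U_{i-1}$ and $n_{i-1}$, lemma \ref{lem:geom}\,(1) provides $d\in D\cap U_{i-1}$ with $n_i:=n(d)>n_{i-1}$ and $|d_{n_i}|>Ls_{n_i}$. Step 1 then gives a nonempty open set
\[
U_i\subset U_{i-1}\cap\{b:|b_{n_i}|>Ls_{n_i}\}
\]
in which $\{q_{n_i}>2/m\}$ is comeagre. The sets $\{q_{n_i}>2/m\}$, $i\le m$, are all comeagre in $U_m$. Hence there is a profile $b$ with
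\[
q_{n_i}(b)>2/m\quad\text{and}\quad|b_{n_i}|>Ls_{n_i},\qquad i=1,\dots,m .
\]

\emph{Step 3. The splittings are incompatible.}
Let $B_i$ be the event $\|\A(\Xi_b)-T^{-1}P_{n_i}\Xi_b\|\le M+1$. On $B_i\cap B_l$ with $i<l$ we have
\[
L|Z_{n_l}|\le\|T^{-1}(P_{n_l}-P_{n_i})\Xi_b\|\le2M+2,
\]
so $\PP(B_i\cap B_l)\le m^{-2}$. Bonferroni's inequality yields the contradiction
\[
1\ge\sum_i\PP(B_i)-\sum_{i<l}\PP(B_i\cap B_l)>2-\tfrac12 .
\]

Thus $\bigcup_{M,m}G_{M,m}$ is meagre. Let $\sigma$ lie outside this union. Given $M$, which we may take to be an integer, and $\eta$, choose $m\ge4$ with $3/m\le\eta$. There is $d\in D$ with $\liminf_kp_{\delta_k}(d,\sigma)\le\eta$. Put
\[
f(x):=\liminf_{k\to\infty}\PP\big(\|\A(Tx+\delta_k\Xi_\sigma)-x\|\le M\big).
\]
Since $X_d$ and $\Xi_\sigma$ are independent, Fatou's lemma gives $\mathbb Ef(X_d)\le\eta$. So $f(x)\le\eta$ for some $x\in\operatorname{span}\{v_1,\dots,v_{n(d)}\}$, which is \eqref{eq:fail}.
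\end{proof}

\begin{Cor}\label{cor:white}
Let $\A$ be a Borel method and $(\delta_k)$ a positive null sequence.
\begin{enumerate}
\item The conclusion of theorem \ref{thm:stat} holds for some Gaussian noise $\Xi_\sigma$ with $1>\sigma_1>\sigma_2>\dots\to0$ and $\sigma_j>1/\log(j+1)$ for infinitely many $j$. Almost surely this noise does not lie in $\HH_2$.
\item For all $M,\eta>0$ there are a signal $x$ and a centered process $\Xi$ with identity covariance and independent coefficients, almost surely outside $\HH_2$, such that \eqref{eq:fail} holds with $\Xi$ in place of $\Xi_\sigma$.
\end{enumerate}
\end{Cor}

\begin{proof}
(1) Take the $Z_j$ standard normal. For each $J$ the sets $\{\sigma_J>\sigma_{J+1}\}$ and $\{\sigma_j>1/\log(j+1)\text{ for some }j\ge J\}$ are open and dense in $c_0^\downarrow$. So a generic element of the open set $\{\sigma_1<1\}$ will do. By the law of large numbers, $\|P_j\Xi_\sigma\|^2\ge\sigma_j^2\sum_{i\le j}Z_i^2$ is almost surely unbounded.

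(2) Let $\eta<1$, take $\sigma$ from (1), and choose $x$ for $M$ and $\eta/2$. Let the variables $\zeta_j$ be independent of each other and of $(Z_j)$, symmetric and of variance one, with $\PP(\zeta_j\ne0)=2^{-j-1}\eta$. Put $\Xi_j:=\sigma_jZ_j+(1-\sigma_j^2)^{1/2}\zeta_j$. Then $\Xi=\Xi_\sigma$ with probability at least $1-\eta/2$, and almost surely the two differ in only finitely many coordinates.
\end{proof}

\begin{Rem}
Becker's positive result \cite[theorem 4.1\,(2)]{Becker} therefore cannot be extended, by one Borel method, to all Gaussian noises or to all white noises in her sense, even without uniformity in the distribution. The coefficients in part (2) are not identically distributed, so there is no conflict with \cite{Jahn}.
\end{Rem}

\section{The scope of the veto for fixed noise}\label{sec:scope}

\subsection{Characterization of the admissible classes}

Noise conditions are meant to say that the noise is sufficiently rough. We consider all conditions that are preserved when the noise is made rougher or exact data are added to it.

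\begin{Def}\label{def:monotone}
A class $N\subset\HH_2=\ell^2$ is \emph{monotone} if $\zeta+y\in N$ whenever $\xi\in N$, $y\in\Ran(T)$, and $\zeta\in\HH_2$ satisfies $|\zeta_j|\ge|\xi_j|$ for all $j$.
\end{Def}

\begin{Thm}\label{thm:char}
Under assumptions \ref{ass:T} and \ref{ass:Z}, the following are equivalent for every monotone class $N\subset\ell^2$.
\begin{enumerate}
\item[(a)] Some Borel method converges for every fixed noise $\xi\in N$.
\item[(b)] Some Borel method converges in probability for every $\Xi_\sigma$ with $\sigma\in N$.
\item[(c)] $N$ is meagre in $\ell^2$.
\item[(d)] There is a function $h$ with $h(\beta)\to\infty$ as $\beta\downarrow0$ such that every $\xi\in N$ satisfies $\|\xi\|_\beta\ge h(\beta)$ for all $\beta$ below some $\beta_0(\xi)>0$.
\item[(e)] There is a sequence $\bb$ such that, for every linear regularization, $\A_\bb$ converges for every fixed $\xi\in N$ and almost surely for every $\Xi_\sigma$ with $\sigma\in N$.
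\end{enumerate}
The implications (d)$\Rightarrow$(e)$\Rightarrow$(a)$\Rightarrow$(c) and (e)$\Rightarrow$(b)$\Rightarrow$(c) hold for arbitrary $N\subset\ell^2$.
\end{Thm}

\begin{Rem}
No measurability of $N$ is required, and $h$ may grow arbitrarily slowly. Monotonicity cannot be omitted. The class $\Ran(T)$ satisfies (a) but not (d). The hyperplane $u_1^\perp$ satisfies (c) but not (a), by theorem \ref{thm:classic} for the restriction $T:v_1^\perp\to u_1^\perp$.
\end{Rem}

The missing link is the next proposition. Its proof adapts the block argument behind Talagrand's description of meagre filters \cite{Tal}. Here we have to control the norm of $\HH_2$ and the Picard sum at the same time.

\begin{Prop}\label{prop:meagre}
Every meagre monotone class satisfies condition (d).
\end{Prop}

\begin{proof}
Let $N\subset\bigcup_iF_i$ with closed nowhere dense sets $F_1\subset F_2\subset\cdots$.

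\emph{Step 1. Choice of blocks.} Start with $n_1:=1$ and $r_0:=1$. Given $n_i$ and $r_{i-1}$, put
\[
\tau_i:=\min\{2^{-i}s_{n_i},\,r_{i-1}/4\},\qquad K_i:=\{a\in\HH_2:a=P_{n_i}a,\ \|a\|\le i\}.
\]
Cover the compact set $K_i$ by finitely many open balls of radius $\tau_i/2$. In each of them pick a finitely supported point outside $F_i$. Let $r_i\in(0,\tau_i]$ be smaller than the distances of these points from $F_i$. Then choose $n_{i+1}>n_i$ so large that the points are supported in $\{1,\dots,n_{i+1}\}$ and that $i\,s_{n_{i+1}}\le r_i/4$. Consequently, for every $a\in K_i$ there is $w$ with
\begin{equation}\label{eq:escape}
w=P_{n_{i+1}}w,\qquad\|w\|\le\tau_i,\qquad\operatorname{dist}(a+w,F_i)>r_i .
\end{equation}
Since $\tau_{i+1}\le r_i/4\le\tau_i/4$, we have $\sum_{l>i}\tau_l\le r_i/3$ for all $i\ge0$. Let $I_i:=\{n_i+1,\dots,n_{i+1}\}$ and $\beta_k:=s_{n_{2k}}^2$.

We claim that every $\xi\in N$ satisfies $\|\xi\|_{\beta_k}^2\ge\sqrt k$ for all large $k$. This gives (d) with $h(\beta):=k^{1/4}$ for $\beta_{k+1}<\beta\le\beta_k$. Suppose that some $\xi\in N$ has $\|\xi\|_{\beta_k}^2<\sqrt k$ for infinitely many $k$.

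\emph{Step 2. Deleting blocks.} Take such a $k$. For $j\le n_{2k}$ we have $\beta_k+s_j^2\le2s_j^2$, whence $\sum_{j\le n_{2k}}\xi_j^2/s_j^2\le2\sqrt k$. So some $i\in\{k,\dots,2k-1\}$ satisfies $\sum_{j\in I_i}\xi_j^2/s_j^2\le2/\sqrt k$. For $j>n_{i+1}$ we have $\beta_k+s_j^2\le2s_{n_{i+1}}^2$, whence
\[
\|\xi-P_{n_{i+1}}\xi\|^2\le2\sqrt k\,s_{n_{i+1}}^2\le2i^2s_{n_{i+1}}^2\le r_i^2/4 .
\]
Letting $k$ run through a sufficiently sparse sequence, we find an infinite set $J\subset\mathbb N$ with $\min J\ge\|\xi\|+1$ and
\begin{equation}\label{eq:J}
\sum_{i\in J}\sum_{j\in I_i}\frac{\xi_j^2}{s_j^2}<\infty,\qquad\|\xi-P_{n_{i+1}}\xi\|\le r_i/2\quad\text{for }i\in J .
\end{equation}
Let $\xi'$ arise from $\xi$ by setting the coordinates in all $I_i$, $i\in J$, to zero. Then $\xi-\xi'\in\Ran(T)$, so $\xi'\in N$.

\emph{Step 3. Refilling the blocks.} For $i\in J$ in increasing order, put
\[
a_i:=P_{n_i}\xi'+\sum_{l\in J,\ l<i}w_l
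\]
and choose $w_i$ according to \eqref{eq:escape} with $a=a_i$. This is possible because $a_i=P_{n_i}a_i$ and $\|a_i\|\le\|\xi\|+1/3\le i$. Let
\[
\zeta:=\xi'+\sum_{i\in J}w_i,\qquad y:=\sum_{i\in J}P_{n_i}w_i .
\]
We have $y\in\Ran(T)$, since $\|T^{-1}P_{n_i}w_i\|\le\tau_i/s_{n_i}\le2^{-i}$. Moreover $\zeta-y$ differs from $\xi'$ only on the blocks $I_i$, $i\in J$, where $\xi'$ vanishes. Monotonicity gives $\zeta\in N$.

On the other hand, for $i\in J$ we have $P_{n_i}\xi'=P_{n_{i+1}}\xi'$, and \eqref{eq:J} yields
\[
\|\zeta-(a_i+w_i)\|\le\|\xi'-P_{n_{i+1}}\xi'\|+\sum_{l>i}\tau_l\le r_i/2+r_i/3<r_i .
\]
By \eqref{eq:escape}, $\zeta\notin F_i$ for all $i\in J$. As the $F_i$ increase, $\zeta$ lies in none of them. This contradicts $\zeta\in N$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:char}]
Clearly (e) implies (a) and (b). Theorem \ref{thm:classic} gives (a)$\Rightarrow$(c), and theorem \ref{thm:stat} with $\Sigma=\ell^2$ gives (b)$\Rightarrow$(c). Proposition \ref{prop:meagre} is (c)$\Rightarrow$(d).

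Assume (d). Choose $t_k\in(0,1]$ with $\PP(|Z_1|\le t_k)\le2^{-k}$, and then $\beta_k\downarrow0$ with $h(\beta_k)\ge2k^3/t_k$. Then $N\subset N_\bb$. For $\sigma\in N$, Markov's inequality gives
\[
\PP\Big(\sum_j\frac{\sigma_j^2}{\beta_k+s_j^2}\,\mathbf 1_{\{|Z_j|\le t_k\}}\ge\tfrac12\|\sigma\|_{\beta_k}^2\Big)\le2^{1-k}.
\]
Outside this event $\|\Xi_\sigma\|_{\beta_k}^2\ge\frac12t_k^2\|\sigma\|_{\beta_k}^2$, which exceeds $k^6$ for large $k$. By the Borel--Cantelli lemma, $\Xi_\sigma\in N_\bb$ almost surely. Now (e) follows from proposition \ref{prop:rule}.
\end{proof}

\begin{Ex}\hfill
\begin{itemize}
\item The class of all $\xi$ that lie in no range $\Ran((TT^*)^\theta)$, $\theta>0$, is monotone. It is comeagre, because these ranges are nested and $\sigma$-compact. So the knowledge that the noise has no smoothness in this scale does not lift the veto.
\item Let $(a_j)$ be bounded and nonnegative with $\sum_ja_j^2/s_j^2=\infty$. Then one Borel method converges almost surely for all $\Xi_\sigma$ with $|\sigma_j|\ge a_j$ for \emph{all large} $j$. Indeed, for the operator $WT$ of remark \ref{rem:W} and its damped Picard sums, the profiles $W\sigma$ satisfy (d) with $h(\beta)=\frac12\|Wa\|_\beta$. The case $a_j=1/\log(j+1)$ includes Gaussian white noise. By corollary \ref{cor:white}, ``all large'' cannot be replaced by ``infinitely many''.
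\end{itemize}
\end{Ex}

\subsection{The role of measurability}

The classic veto holds for arbitrary maps. The veto for fixed noise does not. Recall that a map is \emph{universally measurable} if it is measurable for the completion of every Borel probability measure. Such a method is a random variable under every noise distribution.

\begin{Thm}\label{thm:choice}\hfill
\begin{enumerate}
\item Given a linear regularization, the axiom of choice yields a purely data driven parameter choice $\alpha$ such that the method
\[
\A(y):=T^{-1}y\ \text{ for }y\in\Ran(T),\qquad\A(y):=R_{\alpha(y)}y\ \text{ otherwise,}
\]
converges for every fixed noise $\xi\in\HH_2$.
\item Assume the continuum hypothesis. Then this method can be chosen universally measurable. Moreover, there is a universally measurable method on $\RN$ that converges almost surely for every centered Hilbert-space process.
\end{enumerate}
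\end{Thm}

The construction selects the first hypothesis compatible with the data in a well-ordering, a device familiar from \cite{HT}. A similar gap between Borel maps and maps built from the continuum hypothesis is known for the identification of limits in probability \cite{Stepan,Blackwell}.

\begin{proof}
(1) Well-order the set of all positive sequences by $\prec$. Each $y\notin\Ran(T)$ satisfies $\|y\|_\beta\to\infty$ as $\beta\to0$, so it lies in some $N_\bb$. Let $\bb(y)$ be the first such sequence, and put $\alpha(y):=\alpha_{\bb(y)}(y)$.

If $\xi\in\Ran(T)$, the error is $\delta T^{-1}\xi$. Otherwise \eqref{eq:inv} shows that $\bb(Tx+\delta\xi)=\bb(\xi)$ for all $x$ and all $\delta>0$. On these data $\A$ thus equals $\A_{\bb(\xi)}$, and proposition \ref{prop:rule} applies.

(2) We can now choose $\prec$ so that every sequence has only countably many predecessors. Then each of the sets
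\[
C_\bb:=\{y\notin\Ran(T):\bb(y)=\bb\}=N_\bb\setminus\bigcup_{\bb'\prec\bb}N_{\bb'}
\]
is Borel, and $\A$ agrees on it with the Borel map $\A_\bb$. Given a Borel probability measure $\mu$ on $\HH_2$, choose $\beta_k$ with
\[
\mu\big(\{y\notin\Ran(T):\|y\|_{\beta_k}<k^3\}\big)\le2^{-k}.
\]
By the Borel--Cantelli lemma, $\mu(\Ran(T)\cup N_\bb)=1$. The set $N_\bb$ is covered by the countably many $C_{\bb'}$ with $\bb'\preceq\bb$. So $\A$ is Borel on a Borel set of full $\mu$-measure, which proves universal measurability.

Finally, let $\widetilde\A$ be this method for the operator $WT$ of remark \ref{rem:W}, extended by zero. As $W$ is continuous on $\RN$, the map $\widetilde\A\circ W$ is universally measurable. On the almost sure event $W\Xi\in\HH_2$ we have $\widetilde\A(WTx+\delta W\Xi)\to x$ for all $x$.
\end{proof}

\begin{Rem}
If the usual axioms ZFC are consistent, they remain so when the continuum hypothesis is added. Hence they cannot prove theorem \ref{thm:classic}\,(1) or theorem \ref{thm:stat} with ``universally measurable'' in place of ``Borel''. Theorem \ref{thm:choice} delimits the lower bounds and does not provide an algorithm.
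\end{Rem}

\section{Conclusion}

For Borel methods, the Bakushinski{\u\i} veto does not depend on an opponent who adapts the noise to its level. One fixed direction, or one fixed Gaussian distribution, defeats any given method. Any condition on a fixed noise direction that guarantees convergence must describe a meagre set. Among monotone conditions this is the only restriction: it is enough to know some rate, however slow, at which the Picard sums of the noise diverge.

Two questions remain open here. Our characterization concerns square summable profiles in the singular basis; what replaces it for Gaussian noise with arbitrary covariance? And can the continuum hypothesis be removed from theorem \ref{thm:choice}\,(2), or is the veto for universally measurable methods independent of ZFC?

\end{document}
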